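# Divergence properties of the extended Ptychographic Iterative Engine

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind ptychography, multiplying the object and dividing the window by the same number leaves the measurements unchanged. We ask whether the extended Ptychographic Iterative Engine (ePIE) moves along this ambiguity by itself, and we show that it does. Consider a generic object and window, almost any small noise, a fixed scan order and constant step sizes, including the standard unit ones. Then every run that once fits the data well diverges exponentially: one unknown blows up and the other vanishes. We compute the exponent to leading order in the noise. For white noise and a localized window, it is the window that blows up. Random reshuffling does not prevent divergence, except possibly for finitely many step lengths. With decaying step sizes, such runs converge if and only if the step sizes are square-summable.

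**Keywords:** blind ptychography, extended Ptychographic Iterative Engine, scaling ambiguity, random reshuffling, divergence.

**MSC Codes:** 78A46, 65K10, 47J25, 90C26.

## 1 Introduction

Blind ptychography recovers an object and an illuminating window from the diffraction patterns of their shifted products. A standard solver is the extended Ptychographic Iterative Engine (ePIE) [11, 12], which corrects both unknowns using one pattern at a time. The data cannot determine how a scalar factor is shared between the two unknowns [6], so the level sets of the loss are unbounded.

Convergence analyses usually remove this freedom. Hesse, Luke, Sabach and Tam [8] impose constraints, while Filbir and Melnyk [7] add a Tikhonov penalty. Melnyk [13] treats ePIE as stochastic gradient descent and proves that, for suitable decaying step sizes, the loss converges almost surely. His guarantees for the gradient also use the penalty, which keeps the iterates bounded. Implementations often rescale the iterates instead. For example, Zhang, Deng, Jiang and Di [17] normalize amplitudes after every pass through the data. This leaves a basic question: *does ePIE, left to itself, stay bounded?*

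For related bilinear problems, gradient methods regulate the scale on their own. Gradient flow conserves the difference of the squared norms of the two factors [5]. Finite and stochastic steps break this conservation law [9], but Ziyin, Wang, Li and Wu [18] show that the resulting motion is directed towards an equilibrium. Our starting point is the same balance of norms. The outcome differs because ePIE adapts its step sizes to the current scale, so that nothing pulls the iterates back. The adaptation also adds a term to the balance that depends on the scan order.

In this paper, we show that the answer is generically negative, however small the noise is. We determine the rate and the direction of the divergence and characterize the decaying step sizes that prevent it. We are not aware of an earlier proof that ePIE diverges on generic data, or of a formula for the rate.

Section 2 describes the model and the algorithm. The results are stated in Section 3 and proved in Section 4. Section 5 lists what remains open.

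## 2 Preliminaries

### 2.1 Notation

Vectors are indexed by $\mathbb Z_d$, where $d\ge5$, and $(S_rv)_j=v_{j-r}$ is the circular shift. The unitary discrete Fourier transform is $U$. The product $\circ$, the modulus and $\operatorname{sgn}a=a/|a|$ act entrywise, with $\operatorname{sgn}0=0$. We regard complex spaces as real Euclidean spaces with $\langle a,a'\rangle=\operatorname{Re}a^*a'$ and norm $\|\cdot\|$. The adjoint of a real-linear map $J$ is $J^T$, and $\partial$ denotes the derivative.

### 2.2 Mathematical model and ambiguities

We use the model of [13] with circular shifts. The *scan* is a set $\mathcal R\subseteq\mathbb Z_d$ with $R$ elements. A pair $(z,v)\in\mathbb C^d\times\mathbb C^d$ has exit waves and amplitudes
$$\psi_r(z,v)=z\circ S_rv,\qquad A_r(z,v)=|U\psi_r(z,v)|,\qquad A=(A_r)_{r\in\mathcal R}.$$
For the true object $x$ and window $w$, we write the measured intensities as $y=d\,b^2$, where
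$$b=A(x,w)+\eta$$
and $\eta\in\mathbb R^{dR}$ is the noise. The unregularized loss of [13] is $\mathcal L_0=d\|A-b\|^2$.

The amplitudes are invariant under the action $(z,v)\mapsto(gz,hv)$ of the group
$$G=\{(g,h)\in\mathbb C^2:|gh|=1\},$$
which combines the scaling and global phase ambiguities. Let $J_r=\partial A_r$ and $J=\partial A$. We call $(x,w)$ *regular* if

- **(R1)** the vectors $x$, $w$ and $U\psi_r$, $r\in\mathcal R$, have no zero entries;
- **(R2)** within each of the vectors $x$, $w$ and $\psi_r$, the entries have distinct moduli;
- **(R3)** $\ker J$ is the three-dimensional space $\mathfrak g=\{(gx,hw):\operatorname{Re}(g+h)=0\}$ tangent to the $G$-orbit.

We call the scan *rigid* if the derivative of the polynomial map $A^2$ has its largest possible rank $4d-3$ somewhere. In that case, all pairs outside the zero set of a nonzero polynomial are regular. Otherwise, by the constant rank theorem, a generic pair shares its data with a family of dimension at least four. Rigidity is therefore necessary for generic identifiability. It forces $R\ge4$, and for prime $d$ one more shift is always enough.

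**Proposition 2.1.** *The scan is rigid if $d\ge7$ is prime and $R\ge5$. The full scan $\mathcal R=\mathbb Z_d$ is rigid for every $d\ge5$.*

For generic uniqueness with equispaced shifts, see [2].

### 2.3 Extended Ptychographic Iterative Engine

Throughout, we fix $\alpha,\beta>0$ with $\alpha+\beta\le2$. The step sizes are $\tau\alpha$ and $\tau\beta$, with a step length $\tau\in(0,1]$. The standard choice is $\alpha=\beta=\tau=1$. An iteration at the shift $r$ [13, Algorithm 1] computes
$$\rho=b_r-A_r(z,v),\qquad e=U^*\big(\operatorname{sgn}(U\psi_r)\circ\rho\big)\tag{1}$$
and returns
$$z^+=z+\frac{\tau\alpha}{\|v\|_\infty^2}\,\overline{S_rv}\circ e,\qquad v^+=v+\frac{\tau\beta}{\|z\|_\infty^2}\,S_{-r}(\bar z\circ e).\tag{2}$$
Where $A_r$ is differentiable, this reads
$$(z^+,v^+)=(z,v)+\tau PJ_r^T\rho,\qquad P=\operatorname{diag}\big(\alpha\|v\|_\infty^{-2}I,\ \beta\|z\|_\infty^{-2}I\big).\tag{3}$$

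A *sweep* visits every shift once. Sweep $n$ uses a step length $\tau_n$ and an order $\pi_n$, and leads from $(z^{nR},v^{nR})$ to $(z^{(n+1)R},v^{(n+1)R})$. The orders are independent and identically distributed, with an arbitrary law. A point mass gives a fixed order, and the uniform law gives random reshuffling.

For $g,h\ne0$, an iteration from $(gz,hv)$ with data $|gh|b$ returns $(gz^+,hv^+)$. In particular, **ePIE commutes with $G$**. After rescaling the data, we may also assume that a given regular pair is *normalized*, meaning that its largest entries are $x_{j_0}=w_{k_0}=1$.

## 3 Our contribution

Call a run, from any starting point, *$\epsilon$-accurate* if $\|A(z^t,v^t)-b\|<\epsilon$ for at least one $t$. If $\|\eta\|<\epsilon$, this includes every run that at some moment fits the data as well as the ground truth does.

**Theorem 3.1 (Exponential divergence).** *Let the scan be rigid with $R\ge5$. For almost every $(x,w)$ there are $\epsilon>0$ and a finite set $E\subset(0,1]$ with the following property. For every constant step length $\tau\in(0,1]\setminus E$ and almost every $\eta$ with $\|\eta\|<\epsilon$, almost surely every $\epsilon$-accurate run satisfies*
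$$\lim_{n\to\infty}\frac{\log\|v^{nR}\|}{n}=-\lim_{n\to\infty}\frac{\log\|z^{nR}\|}{n}=\Lambda\ne0.$$
*The exponent $\Lambda$ is one of finitely many deterministic numbers. For a fixed order, $E$ is empty.*

Thus a run either never fits the data or is unbounded. Neither starting at the ground truth nor taking a small constant step length helps. Decaying step lengths help only if they decay fast enough.

**Theorem 3.2 (Decaying step sizes).** *Let the scan be rigid with $R\ge5$. For almost every $(x,w)$ there is $\epsilon>0$ such that the following holds for almost every $\eta$ with $\|\eta\|<\epsilon$. Let $\tau_n\in(0,1]$ be deterministic, with $\tau_n\to0$ and $\sum_n\tau_n=\infty$.*

1. *If $\sum_n\tau_n^2<\infty$, every $\epsilon$-accurate run converges to a critical point of $\mathcal L_0$.*
2. *If $\sum_n\tau_n^2=\infty$, then almost surely every $\epsilon$-accurate run satisfies, for some $\kappa\neq0$,*
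$$\lim_{n\to\infty}\frac{\log\|v^{nR}\|}{\sum_{k<n}\tau_k^2}=-\lim_{n\to\infty}\frac{\log\|z^{nR}\|}{\sum_{k<n}\tau_k^2}=\kappa.$$

For $\tau_n=(1+n)^{-p}$ with $0<p\le1$, accurate runs therefore converge if $p>1/2$. They diverge polynomially if $p=1/2$, and at a stretched exponential rate if $p<1/2$. The stochastic analysis in [13], which samples the shifts with replacement, also requires a decay exponent above $1/2$.

### 3.1 Rate and direction of the divergence

Let $(x,w)$ be regular and normalized, and evaluate $\psi_r$, $J_r$ and $P$ at this pair. Fix an order $r_0,\dots,r_{R-1}$ and abbreviate the subscript $r_t$ to $t$. For $\rho\in\mathbb R^{dR}$, set
$$e_t=U^*(\operatorname{sgn}(U\psi_t)\circ\rho_t),\qquad c_t=\langle\psi_t,e_t\rangle,$$
$$f_t=\beta\operatorname{Re}(\bar\psi_t\circ e_t)_{k_0+r_t}-\alpha\operatorname{Re}(\bar\psi_t\circ e_t)_{j_0}.$$
These quantities are linear in $\rho_t$. They define the quadratic forms
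$$Q_0(\rho)=\sum_t\big(\beta\|x\circ e_t\|^2-\alpha\|S_{r_t}w\circ e_t\|^2\big),\qquad Q(\rho)=Q_0(\rho)+4\sum_{s<t}f_sc_t.\tag{4}$$
Let $\Pi$ be the orthogonal projection onto $N=\ker J^T$. Let $L$ be the block matrix with blocks $L_{ts}=J_tPJ_s^T$ for $s<t$ and zero blocks otherwise. Finally, put
$$K=\Pi(I+L)|_N,\qquad\gamma=\frac{\alpha\beta}{2(\beta\|x\|^2+\alpha\|w\|^2)},\qquad\mu=1-\tfrac12\max_r\|J_rPJ_r^T\|.$$
We will see that $\mu>0$ and $\mu\ge1-(\alpha+\beta)/2$.

**Theorem 3.3 (The exponent).** *In this setting, $K$ is invertible. If $\tau=1$ and $\eta$ is small, all runs started near $(x,w)$ have the same exponent*
$$\Lambda=\gamma\,Q(K^{-1}\Pi\eta)+O(\|\eta\|^3).$$
*The sequences $\exp(-n\Lambda)\|v^{nR}\|$ and $\exp(n\Lambda)\|z^{nR}\|$ converge to positive limits.*

Other values of $\tau$ are covered by replacing $(\alpha,\beta)$ with $(\tau\alpha,\tau\beta)$. The form $Q_0$ compares how much of the residual enters the two updates. The double sum comes from the change of the denominators in (2) during a sweep.

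In a typical experiment the object transmits everywhere, while the window covers a small part of it. The first term of $Q_0$ then dominates.

**Theorem 3.4 (The window blows up).** *In the setting of Theorem 3.3, let $R\ge8$, $m=\min_j|x_j|$ and $\delta=\|w\|^2/d$. Let $\eta=\sigma\zeta$ with a standard Gaussian vector $\zeta$. With probability at least*
$$1-\frac{32(\alpha+\beta)}{\beta m^2\mu^4}\sqrt\delta,$$
*we have*
$$\lim_{\sigma\to0}\frac{\Lambda}{\sigma^2}\ge\frac{\alpha\beta m^2\mu^2}{32}\,R.$$

So the window grows and the object fades. Per iteration, the bound on the leading coefficient involves neither the dimension nor the smallest nonzero singular value of $J$.

## 4 Proofs

We first show that ePIE contracts modulo $G$, which yields an exponent that is analytic in the data. We then compute the exponent from a balance of norms and show that it generically does not vanish. Constants $C$ and implied constants may depend on $x,w,\mathcal R,\alpha,\beta$, but not on the step lengths or the orders.

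### 4.1 ePIE modulo the ambiguities

In Sections 4.1 and 4.2, the pair $s^\circ=(x,w)$ is regular and normalized, and $b^\circ=A(s^\circ)$.

**Lemma 4.1.** *For $\rho\in\mathbb R^d\setminus\{0\}$, the vector $e=U^*(\operatorname{sgn}(U\psi_r)\circ\rho)$ has at least two nonzero entries. Moreover, $\mu>0$ and $\mu\ge1-(\alpha+\beta)/2$.*

*Proof.* We have $\|e\|=\|\rho\|>0$. Suppose that $e$ is supported at a single index $j$. Then $Ue$ has no zeros, so $U\psi_r$ is the entrywise product of $Ue$ and a real vector. Hence $\psi_r$ is a multiple of $S_ju$ for some $u$ with real Fourier transform. Since $u_{-1}=\bar u_1$, the entries $j\pm1$ of $\psi_r$ have equal moduli, contradicting (R2).

Next,
$$\langle\rho,J_rPJ_r^T\rho\rangle=\sum_j\big(\alpha|w_{j-r}|^2+\beta|x_j|^2\big)|e_j|^2.$$
The weights are at most $\alpha+\beta$, with strict inequality for $j\ne j_0$. Thus $\|J_rPJ_r^T\|<\alpha+\beta\le2$. ∎

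Consider the real affine space
$$\mathcal S=\{(z,v):z_{j_0}\in\mathbb R,\ v_{k_0}=1\}.$$
Its direction space is a complement of $\mathfrak g$. The map
$$\nu(z,v)=\big(|v_{k_0}|\,\overline{\operatorname{sgn}z_{j_0}}\,z,\ v/v_{k_0}\big)$$
is $G$-invariant and sends a pair near $s^\circ$ to the nearby point of its orbit in $\mathcal S$. At points of $\mathcal S$ near $s^\circ$, its derivative is the projection along the tangent space of the orbit.

Let a sweep in the order $\pi$ take $s\in\mathcal S$ to $(z',v')$. Define
$$\Theta_\pi(s;b,\tau)=\nu(z',v'),\qquad\lambda_\pi(s;b,\tau)=\log|v'_{k_0}|.$$
For $b=b^\circ$, every iteration fixes $s^\circ$. By (R1) and (R2), both maps are therefore real analytic near $\{s^\circ\}\times\{b^\circ\}\times[0,1]$. We extend them holomorphically by complexifying all real coordinates. By (3),
$$\Theta_\pi(s;b,\tau)=s+\tau V(s;b)+\tau^2W_\pi(s;b,\tau),\tag{5}$$
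where $W_\pi$ is analytic and $V=\partial\nu\,PJ^T(b-A)$, with all factors evaluated at $s$.

If a run is written as $(z^{nR},v^{nR})=(g_n,h_n)\cdot s_n$ with $(g_n,h_n)\in G$ and $s_n\in\mathcal S$ near $s^\circ$, then
$$s_{n+1}=\Theta_{\pi_n}(s_n),\qquad\log|h_{n+1}|=\log|h_n|+\lambda_{\pi_n}(s_n),\qquad|g_n|=|h_n|^{-1}.\tag{6}$$
The arguments of $g_n$ and $h_n$ change by $\arg z'_{j_0}$ and $\arg v'_{k_0}$, which are also analytic.

The next lemma adapts the classical argument for Kaczmarz and incremental least squares methods [10, 16].

**Lemma 4.2.** *There are a Euclidean norm $|\cdot|$ on the directions of $\mathcal S$, a closed ball $\mathcal B\subset\mathcal S$ around $s^\circ$, and $\theta,\epsilon_0\in(0,1)$ with the following property. For all $\pi$, $\tau\in(0,1]$ and $\|b-b^\circ\|\le\epsilon_0$, the map $\Theta_\pi$ sends $\mathcal B$ into its interior, and its derivative on $\mathcal B$ has norm at most $1-\theta\tau$. The same holds for the complexified ball and complex $b$.*

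*Proof.* Let $|\xi|$ be the distance from $\xi$ to $\mathfrak g$ in the inner product $\langle\cdot,P^{-1}\cdot\rangle$. At $(s^\circ,b^\circ)$, the linearized sweep is $\xi_{t+1}=\xi_t-\tau PJ_t^TJ_t\xi_t$. Its increments are orthogonal to $\mathfrak g$ in this inner product. Expanding the square gives
$$|\xi_{t+1}|^2\le|\xi_t|^2-2\tau\mu\|J_t\xi_t\|^2.$$
The recursion also gives $\|J_t\xi_0\|\le C\sum_{k\le t}\|J_k\xi_k\|$, and (R3) gives $|\xi_0|\le C\|J\xi_0\|$. Hence $|\xi_0|^2\le C\sum_t\|J_t\xi_t\|^2$, so that $|\xi_R|\le(1-2\theta\tau)|\xi_0|$ for some $\theta>0$. Since $\partial\nu(s^\circ)$ preserves $|\cdot|$, this bounds $\partial\Theta_\pi(s^\circ;b^\circ,\tau)$. Complexification does not change the operator norm.

By (5), the derivative changes by at most $\theta\tau$ when $(s,b)$ varies in a small neighborhood independent of $\tau$. We choose $\mathcal B$ accordingly. Finally, (5) and $\Theta_\pi(s^\circ;b^\circ,\tau)=s^\circ$ imply
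$$|\Theta_\pi(s^\circ;b,\tau)-s^\circ|\le C\tau\|b-b^\circ\|.$$
For small $\epsilon_0$, this is less than $\theta\tau$ times the radius of $\mathcal B$. ∎

**Lemma 4.3.** *There is a real analytic function $\Lambda(b,\tau)$, defined for $\|b-b^\circ\|<\epsilon_0$ and $\tau\in(0,1]$, with the following property. For given $b$ and $\tau$, almost surely every run that starts some sweep in $G\mathcal B$ satisfies*
$$n^{-1}\log\|v^{nR}\|\to\Lambda,\qquad n^{-1}\log\|z^{nR}\|\to-\Lambda.$$
*For a fixed order, $\exp(-n\Lambda)\|v^{nR}\|$ and $\exp(n\Lambda)\|z^{nR}\|$ have positive limits.*

*Proof.* Extend the orders to an independent sequence indexed by $\mathbb Z$. By Lemma 4.2, the limit
$$\hat s_n=\lim_{k\to\infty}\Theta_{\pi_{n-1}}\big(\Theta_{\pi_{n-2}}(\cdots\Theta_{\pi_{n-k}}(s^\circ)\cdots)\big)$$
exists uniformly in the orders. Put $\Lambda=\mathbb E\,\lambda_{\pi_0}(\hat s_0)$.

On a small complex neighborhood of any admissible $(b,\tau)$, the finitely many maps $\Theta_\pi$ remain uniform contractions of the complexified ball. Thus $\hat s_0$ and $\Lambda$ are locally uniform limits of holomorphic functions.

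The sequence $\lambda_{\pi_n}(\hat s_n)$ is bounded, stationary and ergodic. By Birkhoff's theorem, its averages tend to $\Lambda$ almost surely. For every run under consideration, $|s_n-\hat s_n|$ decays geometrically, and (6) gives the first claim. For a fixed order, $\hat s_n$ is the fixed point of $\Theta_\pi$. Then $\lambda_\pi(s_n)-\Lambda$ is summable, which gives the second claim. ∎

We turn to small steps. We have $V(s^\circ;b^\circ)=0$, and $\partial V(s^\circ;b^\circ)$ is the map induced by $-PJ^TJ$ modulo $\mathfrak g$, which is invertible. After decreasing $\epsilon_0$, the implicit function theorem provides a locally unique analytic zero $s^*(b)\in\mathcal B$ of $V(\cdot\,;b)$.

At $s^*$, the vector $PJ^T(b-A)$ is tangent to the orbit, so $JPJ^T(b-A)=0$. Since $P$ is positive definite,
$$J^T(b-A)=0\quad\text{at }s^*.\tag{7}$$
In other words, $s^*$ is a critical point of $\mathcal L_0$.

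**Lemma 4.4.** *There are analytic functions $\kappa_\pi(b)$ such that, for all $s_0\in\mathcal B$, all orders and all $\tau_k\in(0,1]$,*
$$\sum_{k<n}\lambda_{\pi_k}(s_k)=\sum_{k<n}\tau_k^2\kappa_{\pi_k}(b)+O\Big(1+\sum_{k<n}\tau_k^3\Big).\tag{8}$$
*If $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$, the run converges to a point of the orbit $Gs^*$.*

*Proof.* Let $a_k=|s_k-s^*|$. Lemma 4.2 and (5) yield
$$a_{k+1}\le(1-\theta\tau_k)a_k+C\tau_k^2.\tag{9}$$
By convexity of the square, $a_{k+1}^2\le(1-\theta\tau_k)a_k^2+C\tau_k^3$. Summation gives
$$\sum_{k<n}\tau_ka_k^2\le C\Big(1+\sum_{k<n}\tau_k^3\Big).\tag{10}$$

Write $\lambda_\pi=\tau l(s)+\tau^2l_\pi(s,\tau)$, suppressing $b$. The function $l$ does not depend on $\pi$ by (3), and $l(s^*)=0$ by (7). As in the analysis of averaged stochastic approximation [14], we remove its linear part by a telescoping term. For the linear functional $\chi=-\partial l(s^*)\,\partial V(s^*)^{-1}$, the function $l+\chi V$ and its derivative vanish at $s^*$. Therefore
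$$\lambda_{\pi_k}(s_k)+\chi(s_{k+1}-s_k)=\tau_k^2\kappa_{\pi_k}+O(\tau_ka_k^2+\tau_k^2a_k+\tau_k^3),\tag{11}$$
where $\kappa_\pi=l_\pi(s^*,0)+\chi W_\pi(s^*;b,0)$. Since $2\tau_k^2a_k\le\tau_ka_k^2+\tau_k^3$, summing (11) and using (10) proves (8).

Under the additional assumptions, (9) implies $a_k\to0$. Then (10) and (11) show that $\sum_k\lambda_{\pi_k}(s_k)$ converges. The same argument applies to the increments $\arg z'_{j_0}$ and $\arg v'_{k_0}$, so $(g_n,h_n)$ converges in $G$. Within sweep $n$ the iterates move by $O(\tau_n)$, and hence the whole run converges. ∎

In particular, for a constant step length,
$$\Lambda(b,\tau)=\tau^2\kappa(b)+O(\tau^3),\qquad\kappa(b):=\mathbb E\,\kappa_{\pi_0}(b).\tag{12}$$

### 4.2 Balance of norms and the exponent

**Lemma 4.5.** *Fix an order. Let $(z^t,v^t)$, $0\le t\le R$, be the sweep starting at the fixed point of $\Theta_\pi$, and let $\rho=(\rho_t)$ be its residuals (1). If $\Delta=\max_t\|(z^t,v^t)-s^\circ\|$ is small, then*
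$$\Lambda=\tau^2\gamma\big[Q(\rho)+O(\Delta\|\rho\|^2)\big].$$

*Proof.* Let $\tilde e_t$ be the vector (1) used in iteration $t$. Put
$$\tilde c_t=\langle z^t\circ S_{r_t}v^t,\tilde e_t\rangle,\qquad p_t=|z^t_{j_0}|^2,\qquad q_t=|v^t_{k_0}|^2.$$
The update (2) gives the exact identities
$$\|v^{t+1}\|^2-\|v^t\|^2=\frac{2\tau\beta}{p_t}\tilde c_t+\frac{\tau^2\beta^2}{p_t^2}\|z^t\circ\tilde e_t\|^2,$$
$$\|z^{t+1}\|^2-\|z^t\|^2=\frac{2\tau\alpha}{q_t}\tilde c_t+\frac{\tau^2\alpha^2}{q_t^2}\|S_{r_t}v^t\circ\tilde e_t\|^2.$$
We multiply them by $p_0/\beta$ and $q_0/\alpha$, subtract and sum over $t$. Since $\|v^R\|=\exp(\Lambda)\|v^0\|$ and $\|z^R\|=\exp(-\Lambda)\|z^0\|$, we obtain
$$\begin{aligned}&\frac{p_0\|v^0\|^2}{\beta}\big(\exp(2\Lambda)-1\big)+\frac{q_0\|z^0\|^2}{\alpha}\big(1-\exp(-2\Lambda)\big)\\&\quad=2\tau\sum_t\tilde c_t\Big(\frac{p_0}{p_t}-\frac{q_0}{q_t}\Big)+\tau^2\sum_t\Big(\frac{\beta p_0}{p_t^2}\|z^t\circ\tilde e_t\|^2-\frac{\alpha q_0}{q_t^2}\|S_{r_t}v^t\circ\tilde e_t\|^2\Big).\end{aligned}\tag{13}$$

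Because $\Lambda=\log|v^R_{k_0}|=O(\Delta)$, the left-hand side equals $\gamma^{-1}\Lambda(1+O(\Delta))$.

On the right, $p_t$ and $q_t$ are $1+O(\Delta)$, while $\tilde e_t-e_t$ and $\tilde c_t-c_t$ are $O(\Delta\|\rho\|)$. So the second term is $\tau^2[Q_0(\rho)+O(\Delta\|\rho\|^2)]$.

Each increment of the iterates is both $O(\Delta)$ and $O(\tau\|\rho\|)$. Taking the entries $j_0$ and $k_0$ in (2) thus gives
$$p_{t+1}-p_t=2\tau\alpha\operatorname{Re}(\bar\psi_t\circ e_t)_{j_0}+O(\tau\Delta\|\rho\|),$$
$$q_{t+1}-q_t=2\tau\beta\operatorname{Re}(\bar\psi_t\circ e_t)_{k_0+r_t}+O(\tau\Delta\|\rho\|).$$
Consequently,
$$\frac{p_0}{p_t}-\frac{q_0}{q_t}=\frac{q_t-q_0}{q_t}-\frac{p_t-p_0}{p_t}=2\tau\sum_{s<t}f_s+O(\tau\Delta\|\rho\|).$$
Inserting this into (13) proves the lemma. ∎

*Proof of Theorem 3.3.* For all $\rho\in\mathbb R^{dR}$,
$$\langle\rho,(I+L)\rho\rangle=\|\rho\|^2+\tfrac12\langle\rho,JPJ^T\rho\rangle-\tfrac12\sum_t\langle\rho_t,J_tPJ_t^T\rho_t\rangle\ge\mu\|\rho\|^2.$$
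Hence $I+L$ and $K$ are invertible, with
$$\|(I+L)^{-1}\|\le\mu^{-1},\qquad\|K^{-1}\|\le\mu^{-1}.\tag{14}$$

The sweep in Lemma 4.5 depends analytically on $\eta$ and is constant for $\eta=0$. So $\Delta=O(\|\eta\|)$. Let $\xi_t$ and $\dot\rho_t$ be the parts of $(z^t,v^t)-s^\circ$ and $\rho_t$ that are linear in $\eta$. By (1) and (3),
$$\dot\rho_t=\eta_t-J_t\xi_t,\qquad\xi_{t+1}=\xi_t+PJ_t^T\dot\rho_t.$$
This gives $(I+L)\dot\rho=\eta-J\xi_0$.

The two ends of the sweep have equal amplitudes, so $JPJ^T\dot\rho=J(\xi_R-\xi_0)=0$. Thus $\dot\rho\in N$, and applying $\Pi$ yields $K\dot\rho=\Pi\eta$. The theorem now follows from Lemmas 4.3 and 4.5. ∎

### 4.3 Divergence for generic data

Assume that the scan is rigid and $R\ge5$. At a regular pair, let
$$N_0=\{\rho\in N:c_r=0\text{ for all }r\in\mathcal R\}.$$
On $N_0$ we have $Q=Q_0$ for every order. Moreover, $c_r=\langle A_r,\rho_r\rangle$, and $J$ maps the direction $(x,0)$ to $A(x,w)$. Hence $\sum_rc_r=0$ on $N$, and
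$$\dim N_0\ge dR-(4d-3)-(R-1)=(R-4)(d-1)>0.\tag{15}$$
Let $\mathcal X$ be the set of regular pairs for which, after normalization, $Q_0$ does not vanish identically on $N_0$. This set is semialgebraic and invariant under separate nonzero scalings of $x$ and $w$.

**Lemma 4.6.** *Almost every pair belongs to $\mathcal X$.*

*Proof.* Substitute $\rho_r=A_r\circ u_r$ with $u_r\in\mathbb R^d$, so that $e_r=U^*(U\psi_r\circ u_r)$. Then $N_0$ becomes the kernel of a matrix $H(x,w)$ with polynomial entries. Outside the zero set of some nonzero polynomial, the pair is regular and $H$ has its maximal rank. On this dense set, the orthogonal projection onto $\ker H$ is a rational function of $(x,w)$.

For any indices $j,k$, consider the quadratic form in $u$ given by
$$Q^{jk}=\sum_{r\in\mathcal R}\sum_{l\in\mathbb Z_d}\Big(\beta\frac{|x_l|^2}{|x_j|^2}-\alpha\frac{|w_{l-r}|^2}{|w_k|^2}\Big)|e_{r,l}|^2.$$
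Where $x_j$ and $w_k$ are the largest entries, it is a positive multiple of the form $Q_0$ of the normalized pair. Its trace on $\ker H$ is a rational function of $(x,w)$. It suffices to show that this function is nonzero somewhere, and for this we may use a pair whose largest entries are elsewhere.

If $\beta\ge\alpha$, choose a pair in the dense set for which $|x_j|$ is the smallest modulus in $x$ and $|w_k|$ is the largest in $w$. All weights are then nonnegative, and they are positive for $l\ne j$. By Lemma 4.1 the form is positive definite, and by (15) its trace on $\ker H$ is positive. If $\beta<\alpha$, let $|x_j|$ be the largest and $|w_k|$ the smallest modulus. The form is then negative definite. ∎

Next we control all pairs that nearly fit the data, without assuming uniqueness of the reconstruction. We use three standard facts on semialgebraic sets [4]:

- For nonempty $X$, we have $\dim(\overline X\setminus X)<\dim X$.
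- If all nonempty fibers of a semialgebraic map on $X$ have dimension at least $k$, its image has dimension at most $\dim X-k$.
- A semialgebraic set with empty interior has measure zero.

**Lemma 4.7.** *For almost every $(x,w)$, the solutions of $A(z,v)=b^\circ:=A(x,w)$ form finitely many $G$-orbits, all contained in $\mathcal X$. Every $G$-invariant open set containing these orbits contains $\{\|A-b^\circ\|<2\epsilon\}$ for some $\epsilon>0$.*

*Proof.* Let $\Psi=(\psi_r)_r$ and $X=\Psi(\mathcal X)$. Since $\Psi(gz,v/g)=\Psi(z,v)$, we have $\dim X\le4d-2$. The set $\overline X\setminus(X\cup\{0\})$ thus has dimension at most $4d-3$. It is invariant under multiplication by unimodular scalars, so its image $Z$ under $(\psi_r)\mapsto(|U\psi_r|)$ has dimension at most $4d-4$.

The map $A$ has rank $4d-3$ on a dense open set. Therefore $A^{-1}(Z)$ has empty interior and measure zero. Take $(x,w)\in\mathcal X\setminus A^{-1}(Z)$.

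Suppose that $A(z_n,v_n)\to b^\circ$. The exit waves are bounded, so a subsequence converges to a nonzero point of $\overline X$; here we use that $\mathcal X$ is dense. As $b^\circ\notin Z$, the limit is $\Psi(x',w')$ for some $(x',w')\in\mathcal X$.

Join the object index $j$ to the window indices $j-r$, $r\in\mathcal R$. This bipartite graph is connected, because otherwise rescaling one component would contradict (R3). Along every edge, the products of the entries of $z_n$ and $v_n$ converge to the nonzero products for $(x',w')$. Rescale $(z_n,v_n)$ so that $(v_n)_0=w'_0$, keeping its exit waves. Following a spanning tree then shows that $(z_n,v_n)\to(x',w')$.

Thus every such sequence has a subsequence converging, modulo $G$, to a solution in $\mathcal X$. For a constant sequence, the argument shows that each solution is a rescaling of a pair in $\mathcal X$. By (R3), $A$ is an immersion on the corresponding space $\mathcal S$, so solution orbits cannot accumulate and are finite in number. The last claim follows from the subsequence property by contradiction. ∎

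*Proof of Theorems 3.1 and 3.2.* Choose $(x,w)$ as in Lemma 4.7. We apply Sections 4.1 and 4.2 to a representative of each solution orbit. Normalizing it only rescales the data by a constant.

By continuity, each orbit has a $G$-invariant open neighborhood from which any at most $R$ iterations end in its set $G\mathcal B$. This holds uniformly for $\tau\le1$ and $b$ close to $b^\circ$. By Lemma 4.7, for small $\epsilon$ and $\|\eta\|<\epsilon$, every $\epsilon$-accurate run visits one of these neighborhoods. Lemmas 4.3 and 4.4 then apply from the next sweep on.

It remains to show that $\Lambda$ and $\kappa$ are nonzero for each of the finitely many orbits. A real analytic function on a ball either vanishes identically or has a zero set of measure zero. So we only need one nonzero value of each.

For a fixed order, apply Theorem 3.3 to $(\tau\alpha,\tau\beta)$. The map $K^{-1}\Pi$ is onto $N$, and $Q$ is not identically zero on $N_0\subseteq N$. Hence $\Lambda(\cdot,\tau)\not\equiv0$ for every $\tau\in(0,1]$.

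For a general law of the orders, choose a small $\eta'\in N_0$ with $Q_0(\eta')\ne0$ and put $b'=b^\circ+\eta'$. Since $J^T\eta'=0$, we have $s^*(b')=s^\circ$. For each fixed order $\pi$, (9) places the fixed point of $\Theta_\pi$ within $O(\tau)$ of $s^\circ$. Lemma 4.5 thus applies with $\Delta=O(\tau)$ and $\rho=\eta'+O(\tau)$. Comparison with (12) for this fixed order gives
$$\kappa_\pi(b')=\gamma Q_0(\eta')\qquad\text{for every }\pi.$$
Hence $\kappa(b')\ne0$ for every law of the orders. The function $\Lambda(b',\cdot)$ is analytic on $(0,1]$, including the right endpoint, and by (12) it has no zeros near $0$. It therefore has finitely many zeros. Collecting them over all orbits in the set $E$ proves Theorem 3.1.

The first part of Theorem 3.2 follows from Lemma 4.4 and (7). For the second, let $T_n=\sum_{k<n}\tau_k^2\to\infty$. The error in (8) is $o(T_n)$. The variables $\kappa_{\pi_k}-\kappa$ are independent, bounded and centered, and
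$$\sum_k\frac{\tau_k^4}{T_{k+1}^2}\le\sum_k\frac{T_{k+1}-T_k}{T_{k+1}^2}<\infty.$$
Kolmogorov's convergence criterion and Kronecker's lemma give $T_n^{-1}\sum_{k<n}\tau_k^2\kappa_{\pi_k}\to\kappa(b)$ almost surely. Since $\kappa(b)\ne0$ for almost every $b$, the claim follows from (6) and (8). ∎

### 4.4 Direction of the divergence

*Proof of Theorem 3.4.* By Theorem 3.3, the limit equals $\gamma Q(\rho)$ for the centered Gaussian vector $\rho=K^{-1}\Pi\zeta$. By (14), its covariance satisfies $\|\Sigma\|\le\mu^{-2}$. Put
$$\vartheta=\frac{(\alpha+\beta)\sqrt\delta}{\beta m^2\mu^4}.$$
We may assume $\vartheta<1/32$.

We first bound $\|\rho\|$ from below. Since $R\ge8$, the dimension $n=dR-4d+3$ of $N$ is at least $dR/2$ and at least $4d-3$. We have $\det(I+L)=1$. By Jacobi's identity for complementary minors, $\det K$ equals the determinant of the compression of $(I+L)^{-1}$ to $N^\perp$. Thus (14) gives $|\det K|\le\mu^{-(4d-3)}$. The inequality of arithmetic and geometric means yields
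$$\operatorname{tr}\Sigma\ge n|\det K|^{-2/n}\ge n\mu^2\ge\mu^2dR/2.$$
The variable $\|\rho\|^2$ has mean $\operatorname{tr}\Sigma$ and variance $2\operatorname{tr}\Sigma^2\le2\mu^{-2}\operatorname{tr}\Sigma$. By Chebyshev's inequality,
$$\beta\sum_t\|x\circ e_t\|^2\ge\beta m^2\|\rho\|^2\ge\beta m^2\mu^2dR/4\tag{16}$$
outside an event of probability $16/(\mu^4dR)$. This is at most $2\vartheta$, because $1/d\le\delta\le1$.

We now bound the other terms of (4). The covariance bound gives
$$\mathbb E|e_{t,j}|^2\le\mu^{-2},\qquad\mathbb Ec_t^2\le\mu^{-2}\|\psi_t\|^2\le\mu^{-2}\delta d.$$
Since $|f_s|\le(\alpha+\beta)\|\rho_s\|$, the linear functional $\sum_{s<t}f_s$ has norm at most $(\alpha+\beta)\sqrt t$. The Cauchy–Schwarz inequality, $\sum_{t<R}\sqrt t\le\frac23R^{3/2}$ and $R\le d$ then give
$$\begin{aligned}\mathbb E\Big|Q(\rho)-\beta\sum_t\|x\circ e_t\|^2\Big|&\le\mu^{-2}\Big(\alpha\delta dR+\tfrac83(\alpha+\beta)\sqrt{\delta d}\,R^{3/2}\Big)\\&\le\tfrac{11}3\mu^{-2}(\alpha+\beta)\sqrt\delta\,dR.\end{aligned}$$
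By Markov's inequality, this difference exceeds $\beta m^2\mu^2dR/8$ with probability at most $\frac{88}3\vartheta$.

Together with (16), we obtain $Q(\rho)\ge\beta m^2\mu^2dR/8$ with probability at least $1-32\vartheta$. Finally, $\vartheta<1$ implies $\alpha\delta\le\beta$. With $\|x\|^2\le d$, this gives $\gamma\ge\alpha/(4d)$. ∎

### 4.5 Rigid scans

*Proof of Proposition 2.1.* The intensities $A_r^2$ are an invertible linear image of the autocorrelations $\sum_j\psi_{r,j+\ell}\bar\psi_{r,j}$, $\ell\in\mathbb Z_d$. In each case we exhibit a pair at which the derivative of the autocorrelations has a three-dimensional kernel.

*Prime dimension.* Shifting the window translates $\mathcal R$, and removing shifts can only enlarge the kernel. So we may assume $R=5$ and $0\notin\mathcal R$. Let $\omega=\exp(2\pi i/d)$ and take the cubic sequences of Alltop [1],
$$x_j=\omega^{j^3},\qquad w_j=\omega^{-j^3}.$$
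Then $\psi_{r,j+\ell}\bar\psi_{r,j}$ equals $\omega^{6r\ell j}$ times a nonzero factor independent of $j$. A direction $(x\circ u,w\circ h)$ in the kernel therefore satisfies
$$\sum_j\omega^{6r\ell j}(\phi_{j+\ell}+\bar\phi_j)=0,\qquad\phi=u+S_rh.$$
Write $\hat u(k)=\sum_j\omega^{kj}u_j$. Fix $k\ne0$ and choose $\ell=k/(6r)$ in the field $\mathbb Z_d$. With $X_r=\omega^{kr}$ and $Y_r=\omega^{-k^2/(6r)}$, the equation becomes
$$\overline{\hat u(-k)}+X_r\overline{\hat h(-k)}+Y_r\hat u(k)+X_rY_r\hat h(k)=0.\tag{17}$$

We claim that the five rows $(1,X_r,Y_r,X_rY_r)$ have rank four. We use the Galois conjugation idea of Beukers and Smyth [3]. If the rank is smaller, some nonzero polynomial $a_0+a_1X+a_2Y+a_3XY$ over $\mathbb Q(\omega)$ vanishes at all five points $(X_r,Y_r)$.

The $X_r$ are distinct, and so are the $Y_r$. If $a_0a_3=a_1a_2$, the polynomial is a product of a factor in $X$ and a factor in $Y$, and it vanishes at no more than two of these points. Hence $a_0a_3\ne a_1a_2$, and $Y_r=M(X_r)$ for a Möbius transformation $M$ over $\mathbb Q(\omega)$.

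The automorphism $\omega\mapsto\omega^2$ turns $M$ into a Möbius transformation $\tilde M$ with $M(X_r)^2=\tilde M(X_r^2)$. After clearing denominators, this is an equation of degree at most four with five roots, so it holds identically. Thus $M(-X)=\pm M(X)$, and injectivity forces the minus sign. Then $M$ preserves $\{0,\infty\}$, that is, $M(X)=aX^{\pm1}$. It follows that $k^2/(6r)\pm kr$ takes the same value for five different $r$. This is impossible, since a quadratic equation over $\mathbb Z_d$ has at most two roots.

By (17), $\hat u(k)=\hat h(k)=0$ for all $k\ne0$, so $u$ and $h$ are constant. The equation for $\ell=0$ gives $\operatorname{Re}(u+h)=0$.

*Full scan.* We linearize Wigner distribution deconvolution [15]. Let $w_0=w_1=1$, with all other entries zero. Choose $x$ with nonzero entries of distinct moduli, such that no vector $(x_{j+\ell}\bar x_j)_j$ has a zero Fourier coefficient. A generic $x$ has these properties. The autocorrelations are
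$$\sum_kx_{r+k+\ell}\bar x_{r+k}\,w_{k+\ell}\bar w_k.$$

Let $(x\circ u,h)$ be in the kernel. For $\ell\notin\{0,\pm1\}$, all products $w_{k+\ell}\bar w_k$ vanish. Deconvolution in $r$ then gives $h_{k+\ell}\bar w_k+w_{k+\ell}\bar h_k=0$ for all $k$. Taking $k=0$, and then $(k,\ell)=(1,-2)$, shows that $h$ is supported on $\{0,1\}$.

The equations for $\ell=1$ and $\ell=0$ now read
$$u_{r+1}+h_1+\overline{u_r+h_0}=0,\qquad|x_r|^2\operatorname{Re}(u_r+h_0)+|x_{r+1}|^2\operatorname{Re}(u_{r+1}+h_1)=0.$$
Since $|x_r|\ne|x_{r+1}|$, both real parts vanish. Moreover, $\operatorname{Im}(u_{r+1}-u_r)=\operatorname{Im}(h_0-h_1)$, and summing over $r$ shows that this number is zero. Hence $u$ is constant, $h=h_0w$ and $\operatorname{Re}(u_0+h_0)=0$. ∎

## 5 Conclusions

On generic data with small noise, ePIE with constant step sizes and a fixed order cannot both fit the data and remain bounded. An analysis that needs bounded iterates must therefore modify the algorithm, as the penalty in [13] does, or let the step sizes decay. Square-summability is the exact condition for the second option. The divergence is invisible in the loss. Since ePIE commutes with $G$, rescaling the window after each sweep and compensating in the object removes it without changing any exit wave, which justifies this common practice.

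Our results concern small noise, circular shifts and sweeps without replacement. They do not say which starting points lead to an accurate run. We also do not know whether the finite set $E$ can be nonempty for random reshuffling. Raster scans are a natural next case. They have further scaling ambiguities that do not commute with ePIE, and a drift along those would change the reconstructed image itself.
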